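\documentclass[10pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{amssymb,amsthm,amsmath}
\usepackage[hidelinks]{hyperref}

\newcommand{\dd}{\mathrm{d}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\1}{\mathbf{1}}
\newcommand{\e}{\varepsilon}
\newcommand{\scal}[2]{\left\langle #1, #2 \right\rangle}
\DeclareMathOperator{\Var}{Var}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\title{Two-exponent Hanner inequalities for spherical sums}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We show that the squared $L_p$ norm of a weighted sum of independent random vectors uniform on $S^{d-1}$ is concave in the squared weights when $d\geq2$, $p\geq4$, and when $d\geq6$, $p\geq2$. In these cases the exponent $p$ in Hanner's inequality for many functions can be lowered to $2$, which is best possible. For $d\geq8$ we prove the corresponding convexity for $p\leq2$, down to a threshold of the form $-d+O(\sqrt d)$. We also show that for $d\geq2$ and $p>1-d$, the reverse Hanner inequality holds exactly when $2-d\leq p\leq2$.
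\end{abstract}

\maketitle

\begin{footnotesize}
\noindent {\em 2020 Mathematics Subject Classification.} Primary 26D15; Secondary 60E15, 52A41.

\noindent {\em Key words.} Hanner's inequality, Steinhaus variables, $2$-concavity, spherical sums, hyperbolic quadratic forms.
\end{footnotesize}

\section{Introduction and the main results}

Hanner \cite{Ha} determined the modulus of convexity of $L_p$ by means of the case $n=2$ of the inequality
\begin{equation}\label{eq:Hanner}
\E\Big\|\sum_{k=1}^n\xi_kf_k\Big\|_p^p\leq\E\Big|\sum_{k=1}^n\xi_k\|f_k\|_p\Big|^p,\qquad p\geq2,
\end{equation}
and of its reversal for $1\leq p\leq2$, the $\xi_k$ being independent random signs. Schechtman \cite{Sch} proved \eqref{eq:Hanner} for all $n$ when $p\geq3$. From now on $d\geq2$ and $\xi_1,\xi_2,\dots$ are independent and uniform on the unit sphere $S^{d-1}$ of $\R^d$, so that $d=2$ is the complex (Steinhaus) case. In this setting Jenkins and Tkocz \cite{JT} proved \eqref{eq:Hanner} for all $n$ and $p\geq2$. They proved its reversal for $1\leq p\leq2$ and $d\geq3$, and conjectured it for $d=2$.

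The exponent $p$ has two roles in \eqref{eq:Hanner}: it measures the random sum and it measures the functions. To separate them, put
\[
N_p(a)=\Big(\E\Big|\sum_{k=1}^na_k\xi_k\Big|^p\Big)^{1/p},\qquad p>1-d,
\]
where $|\cdot|$ is the Euclidean norm, and consider
\begin{equation}\label{eq:pq}
\big\|N_p(f_1,\dots,f_n)\big\|_q\leq N_p\big(\|f_1\|_q,\dots,\|f_n\|_q\big).
\end{equation}
Here $\|f\|_q=(\int_0^1|f|^q)^{1/q}$ for $q\in\R$, and the exponent $0$ always stands for the geometric mean. We say that \eqref{eq:pq}, or its reversal, \emph{holds} if it is true for all $n$ and all real functions on $[0,1]$ with $0<\|f_k\|_q<\infty$. For $q=p$ this is \eqref{eq:Hanner}, by Fubini's theorem.

Our main result finds all admissible $q$ for a wide range of $p$. Let
\[
M_p(x)=N_p(\sqrt{x_1},\dots,\sqrt{x_n})^2,\qquad m_d=\big\lfloor d+5-\sqrt{8d+33}\big\rfloor .
\]

\begin{theorem}\label{thm:main}
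Suppose that either $d\geq2$ and $p\geq4$, or $d\geq6$ and $p\geq4-m_d$.

(i) If $p\geq2$, then $M_p$ is concave on $\R_+^n$ for every $n$, and \eqref{eq:pq} holds if and only if $q\geq2$.

(ii) If $p\leq2$, then $M_p$ is convex on $\R_+^n$ for every $n$, and the reversal of \eqref{eq:pq} holds if and only if $q\leq2$.
\end{theorem}

We have $m_d\geq2$ for $d\geq6$ and $m_d\geq3$ for $d\geq8$. Thus all $p\geq2$ are covered when $d\geq6$, and when $d\geq8$ the theorem of \cite{JT} is sharpened to the optimal exponent throughout its range $p\geq1$. Some restriction on $p$ is needed.

\begin{proposition}\label{prop:fail}
Let $d\geq2$ and $4-d<p<4-d+\sqrt d$. For all large $n$, the function $M_p$ is not concave if $p>2$, and not convex if $p<2$.
\end{proposition}

For $d=2$, concavity therefore fails when $2<p<2+\sqrt2$. Since $4-m_d<-d+\sqrt{8d+33}$, the threshold in Theorem \ref{thm:main} is correct for large $d$ up to the constant in front of $\sqrt d$.

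For $q=p$ we find the exact range in every dimension. It contains the range conjectured in \cite{JT} and continues below $p=1$.

\begin{theorem}\label{thm:range}
Let $d\geq2$ and $q=p>1-d$. Inequality \eqref{eq:pq} holds for $p\geq2$, and its reversal holds for $2-d\leq p\leq2$. For $1-d<p<2-d$ neither holds.
\end{theorem}

Besides \cite{JT}, the result closest to Theorem \ref{thm:main} is the Schur monotonicity of $M_p$, due to Baernstein and Culverhouse \cite{BC}. A symmetric concave function is Schur-concave, so in its range Theorem \ref{thm:main} strengthens both results at once. For even integers $p$, concavity can also be obtained by combining the Hadamard factorisation method of \cite{HNT} with the Marcus--Lopes inequality \cite{ML}. Related convexity results for distributions with a positive Fourier transform, a class which excludes spheres, appear in \cite{Ma}.

Section 2 contains the proofs of both theorems. Section 3 gives consequences for basic sequences and the proof of Proposition \ref{prop:fail}.

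\section{Proofs}

\subsection{Overview}
As in \cite{Sch,JT}, we reduce the inequalities to statements about Hessians. Theorem \ref{thm:range} comes from an identity which writes the relevant Hessian as a multiple of an expected square. For Theorem \ref{thm:main} we show that the Hessian of the $p$-th moment, suitably normalised, has only one positive eigenvalue. For $4<p\leq6$ we interpolate between two explicit quadratic forms, and larger $p$ follow by induction. This induction forces us to allow spheres of different dimensions. For $d\geq6$ we treat $p=4-m_d$ with the Brascamp--Lieb variance inequality, and then raise the exponent by integrating out an additional summand.

\subsection{Equivalent forms}
Let $\Phi_p(y)=|y|^p/p$ and $\Phi_0(y)=\log|y|$ on $\R^d$. Away from the origin,
\[
\Delta\Phi_p=(p+d-2)|y|^{p-2}.
\]
For $p\geq2-d$ the function $\Phi_p$ is subharmonic, so $N_p$ is nondecreasing in each variable on $\R_+^n$. We have $\sup_y\E|y+\xi_1|^r<\infty$ for $1-d<r<0$, so by uniform integrability $N_p(a)$ is jointly continuous in $p>1-d$ and $a$.

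\begin{lemma}\label{lm:equiv}
Let $p\geq2-d$.

(a) If $M_p$ is concave for every $n$, then \eqref{eq:pq} holds for $q\geq2$. If it is convex for every $n$, then the reversal holds for $q\leq2$.

(b) If $p>2-d$, then \eqref{eq:pq} fails for $q<2$ and its reversal fails for $q>2$.
\end{lemma}

\begin{proof}
(a) Let $w$ be a supergradient (respectively, a subgradient) of $M_p$ at $x=(\|f_k\|_q^2)_k$. By monotonicity and homogeneity, $w\in\R_+^n$ and $\scal wx=M_p(x)$, while $M_p\leq\scal w\cdot$ (respectively, $\geq$) everywhere. In the concave case Minkowski's inequality gives
\[
\big\|M_p(f_1^2,\dots,f_n^2)\big\|_{q/2}\leq\Big\|\sum w_kf_k^2\Big\|_{q/2}\leq\sum w_k\|f_k\|_q^2=M_p(x).
\]
In the convex case with $q/2\leq1$ both inequalities are reversed.

(b) Taylor's formula gives $N_p(1,\e)=1+\frac{p+d-2}{2d}\e^2+O(\e^4)$. Take $f_1=1$ and $f_2=\e f$, where $f$ is a positive nonconstant simple function. The left side of \eqref{eq:pq} minus the right side equals
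\begin{equation}\label{eq:expansion}
\frac{p+d-2}{2d}\big(\|f\|_2^2-\|f\|_q^2\big)\e^2+O(\e^4).\qedhere
\end{equation}
\end{proof}

Letting some coefficients tend to $0$ shows that each convexity statement below passes from larger to smaller $n$. We may therefore assume that $n>2d$. The characteristic function of each summand is $O(|\omega|^{-1/2})$, so the sums in $\R^d$ considered below have bounded support and bounded density, locally uniformly in the positive coefficients. By mollification, formulas involving $j$ derivatives of a smooth function $\Phi$ then extend to $\Phi\in W^{j,1}_{\rm loc}$. This applies to $\Phi_p$ when $p>j-d$.

\subsection{Proof of Theorem \ref{thm:range}}
Let $X=\sum a_k\xi_k$ with all $a_k>0$, and $F(a)=\E\Phi(X)$. For smooth $\Phi$,
\begin{equation}\label{eq:Darboux}
\partial_k\partial_lF+\1_{k=l}\frac{d-1}{a_k}\partial_kF=\E\big[\Delta\Phi(X)\scal{\xi_k}{\xi_l}\big].
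\end{equation}
For $k=l$ this is Darboux's equation for spherical means. For $k\neq l$ we use the divergence theorem in the form
\[
\E[g(y+a\xi_1)\xi_1]=\frac ad\E\nabla g(y+aU),
\]
where $U$ is uniform on the unit ball. Applied in both $\xi_k$ and $\xi_l$, it turns each side of \eqref{eq:Darboux} into $a_ka_ld^{-2}\E\Delta^2\Phi(X')$, where $X'$ is $X$ with $\xi_k,\xi_l$ replaced by independent copies of $U$.

Now let $\Phi=\Phi_p$ with $p>2-d$, $p\neq0$. Fix $c\in\R^n$ and split $\sum c_k\xi_k=T_\parallel+T_\perp$ into its components parallel and orthogonal to $X$. Set
\[
A=\E|X|^{p-2}|T_\parallel|^2,\quad B=\E|X|^{p-2}|T_\perp|^2,\quad Q=\scal{\nabla^2F\,c}{c},\quad D=\sum_k\frac{c_k^2}{a_k}\partial_kF.
\]
Direct differentiation gives $Q=(p-1)A+B$, and \eqref{eq:Darboux} gives
\[
Q+(d-1)D=(p+d-2)(A+B).
\]
Hence $D=A+\frac{p+d-3}{d-1}B$. Let $\phi(x)=F(x_1^{1/p},\dots,x_n^{1/p})$. Its second derivative at $x=(a_k^p)_k$ in the direction $(pa_k^{p-1}c_k)_k$ is
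\[
Q-(p-1)D=\frac{(2-p)(p+d-2)}{d-1}\,B.
\]
So $\phi$ is concave for $p\geq2$ and convex for $2-d<p\leq2$. Jensen's inequality applied to $(|f_k|^p)_k$ gives the assertion for these $p\neq0$.

For $p=2-d<0$, the function $\phi$ is convex by continuity in $p$. Letting $p\downarrow0$ in the convex function $y\mapsto\phi(1+py_1,\dots,1+py_n)-1/p$ shows that $\log N_0(e^{y_1},\dots,e^{y_n})$ is convex. Jensen's inequality applies in both cases.

Finally, let $1-d<p<2-d$. Then \eqref{eq:expansion} is negative for $q=p$ and small $\e$, so the reversal fails. Next let $(f_1,f_2)$ equal $(1,\e)$ on one half of $[0,1]$ and $(\e,1)$ on the other. As $\e\to0$, the left side of \eqref{eq:pq} tends to $1$, and the right side tends to $0$ because $p<0$.\hfill$\square$

\subsection{Hessians in the squared weights}
Call a symmetric matrix $H$ \emph{hyperbolic} if its quadratic form is nonpositive on a subspace of codimension at most one. If moreover $\scal{Hx}x>0$, then the form is nonpositive on $(Hx)^\perp$, and so
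\begin{equation}\label{eq:revCS}
\scal{Hh}h\scal{Hx}x\leq\scal{Hx}h^2\qquad\text{for all }h.
\end{equation}

\begin{lemma}\label{lm:hyp}
Let $M$ be positive, $1$-homogeneous and $C^2$ on $(0,\infty)^n$, and let $\beta\neq1$. Reading $M^0/0$ as $\log M$, the matrix
\begin{equation}\label{eq:hyp}
\frac{\nabla^2(M^\beta/\beta)}{\beta-1}=M^{\beta-2}\,\nabla M\otimes\nabla M+\frac{M^{\beta-1}}{\beta-1}\nabla^2M
\end{equation}
is hyperbolic at every point if and only if $M/(\beta-1)$ is concave.
\end{lemma}

\begin{proof}
Call this matrix $H$. Since $\nabla^2M\,x=0$, we have $Hx=M^{\beta-1}\nabla M$ and $\scal{Hx}x=M^\beta>0$. Thus $H$ is hyperbolic exactly when $\nabla^2M/(\beta-1)$ is nonpositive on $(\nabla M)^\perp$. That subspace and $x$ span $\R^n$.
\end{proof}

Fix $m\geq1$ and integers $d_1,\dots,d_n\geq\max\{m,2\}$. Let $\eta_1,\dots,\eta_n\in\R^m$ be independent, where $\eta_k$ consists of the first $m$ coordinates of a uniform point on $S^{d_k-1}$. Put
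\[
Y=\sum_{k=1}^n\sqrt{x_k}\,\eta_k .
\]
Let $Y_k$ be the same sum with $d_k$ increased by $2$, and let $Y_{kl}$ result from doing this first for $k$ and then for $l$. In particular $Y_{kk}$ has $d_k+4$ in place of $d_k$. For a function $W$ on $\R^m$ define the matrix
\[
H[W]_{kl}=\frac{\E W(Y_{kl})}{d_k(d_l+2\cdot\1_{k=l})}.
\]
The first formula below is the familiar replacement of a sphere by a ball; compare \cite{BC,BMNO,TT}.

\begin{lemma}\label{lm:Hess}
For $\Phi$ of class $C^2$ and $C^4$ respectively, the derivatives in $x$ satisfy
\begin{equation}\label{eq:deriv}
\partial_k\E\Phi(Y)=\frac1{2d_k}\E\Delta\Phi(Y_k),\qquad 4\nabla^2\E\Phi(Y)=H[\Delta^2\Phi].
\end{equation}
If all $d_k>m$ and $\tau_k=(1-|\eta_k|^2)/(d_k-m)$, then for continuous $W$,
\begin{equation}\label{eq:form}
\scal{H[W]h}h=\E\bigg[W(Y)\bigg(\Big(\sum_kh_k\tau_k\Big)^2-\sum_k\frac{2h_k^2\tau_k^2}{d_k-m+2}\bigg)\bigg].
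\end{equation}
\end{lemma}

\begin{proof}
Regard $\Phi$ as a function on $\R^{d_k}$ and apply the divergence theorem. The first $d_k$ coordinates of a uniform point on $S^{d_k+1}$ are uniform on the unit ball of $\R^{d_k}$. This gives the first formula, and iterating it gives the second.

The density of $\eta_k$ is proportional to $(1-|z|^2)_+^{(d_k-m-2)/2}$, so weighting it by $\tau_k$ increases $d_k$ by $2$. Hence
\begin{equation}\label{eq:tau}
\E\tau_k=\frac1{d_k},\qquad\E\tau_k^2=\frac{d_k-m+2}{d_k(d_k+2)(d_k-m)}.
\end{equation}
Also $\E[W(Y)\tau_k\tau_l]=\E[\tau_k\tau_l]\,\E W(Y_{kl})$ for all $k,l$, and \eqref{eq:form} follows.
\end{proof}

When $m=d_1=\dots=d_n=d$ and $p>4-d$, we write $H_p(x)=H[\,|\cdot|^{p-4}]$. Put $\beta=p/2$ and $c_p=(p+d-2)(p+d-4)>0$. We have $M_p^\beta/\beta=2\E\Phi_p(Y)$ and $\Delta^2\Phi_p=(p-2)c_p|y|^{p-4}$. So for $p\neq2$,
\begin{equation}\label{eq:Hp}
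c_pH_p\text{ is the matrix \eqref{eq:hyp} for }M=M_p.
\end{equation}
By the proof of Lemma \ref{lm:hyp} and \eqref{eq:deriv},
\begin{equation}\label{eq:Hx}
(H_px)_k=\frac{\E|Y_k|^{p-2}}{d(p+d-4)},\qquad\scal{H_px}x=\frac{\E|Y|^p}{c_p}.
\end{equation}
By continuity, \eqref{eq:Hx} is also true for $p=2$.

\subsection{Exponents $p\geq4$}
In this subsection $m=1$, the dimensions $d_k\geq2$ are arbitrary, and $v_k=x_k/d_k$, so that $\E Y^2=\sum v_k$. We first need a Khinchin-type bound. Combining a replacement identity with H\"older's inequality in this way is also the mechanism of \cite[Sections 5.1--5.2]{TT}.

\begin{lemma}\label{lm:Khinchin}
For $0<t\leq1$ we have $\E|Y|^{2t}\geq(\frac23)^{1-t}(\frac45)^t(\E Y^2)^t$.
\end{lemma}

\begin{proof}
Assume $\sum v_k=1$. The variable $Y$ is the first coordinate of the analogous sum $\tilde Y$ with $m=2$, which is rotationally invariant. Therefore $\E|Y|^{2t}=C(t)R(t)$, where
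\[
R(t)=\E\big(|\tilde Y|^2/2\big)^t,\qquad C(t)=\frac1{2\pi}\int_0^{2\pi}(2\cos^2u)^t\dd u=\frac{2^t\Gamma(t+1/2)}{\sqrt\pi\,\Gamma(t+1)}.
\]
Passing from a sphere to a ball multiplies a summand by an independent factor in $[0,1]$. Since $|\cdot|^{2t}$ is subharmonic in the plane, $\E|\tilde Y_k|^{2t}\leq\E|\tilde Y|^{2t}$, and hence $\E|Y_k|^{2t}\leq\E|Y|^{2t}$. Euler's identity and \eqref{eq:deriv} now give
\[
\E|Y|^{2t+2}=(2t+1)\sum v_k\E|Y_k|^{2t}\leq(2t+1)\E|Y|^{2t}.
\]
As $C(t+1)=\frac{2t+1}{t+1}C(t)$, this says that $R(t+1)\leq(1+t)R(t)$. By H\"older's inequality, $1=R(1)\leq R(t)^tR(t+1)^{1-t}$, so $R(t)\geq(1+t)^{t-1}$.

It remains to check that
\[
\psi(t)=\log C(t)+(t-1)\log(1+t)-(1-t)\log\tfrac23-t\log\tfrac45
\]
is nonnegative on $[0,1]$. Since $\log C$ is convex, $\psi''\geq\frac1{1+t}+\frac2{(1+t)^2}\geq1$ there. Using $C(\frac12)=2\sqrt2/\pi$ and $(\log C)'(\frac12)=3\log2-2$, we find
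\[
\psi(\tfrac12)=\tfrac12\log\frac{10}{\pi^2}>0.006,\qquad|\psi'(\tfrac12)|=\Big|\log10-\frac73\Big|<0.04.
\]
Thus $\psi\geq\psi(\frac12)-\frac12\psi'(\frac12)^2>0$.
\end{proof}

Normalise so that $\sum v_k=1$, and define
\[
e_k=\frac{\eta_k^2-\E\eta_k^2}{\sqrt{\Var\eta_k^2}},\qquad\kappa_k^2=d_k^2\Var\eta_k^2=\frac{2(d_k-1)}{d_k+2},\qquad\sigma_k^2=\E Y_{kk}^2=1-\frac{4v_k}{d_k+4}.
\]
For $w\in\R^n$ put
\[
L(w)=\sum v_k\kappa_kw_k,\qquad Z(w)=\tfrac45L(w)-\sum w_ke_k.
\]

\begin{lemma}\label{lm:endpoints}
For every $w\in\R^n$,
\[
\E Z(w)^2\leq\frac23\sum d_kw_k^2,\qquad\E\big[Y^2Z(w)^2\big]\leq\frac45\sum d_k\sigma_k^2w_k^2.
\]
\end{lemma}

\begin{proof}
By the Cauchy--Schwarz inequality,
\[
\E Z^2=\sum w_k^2+\tfrac{16}{25}L^2\leq\sum\big(1+\tfrac{16}{25}\kappa_k^2\big)w_k^2.
\]
The coefficient is $\frac{33}{25}<\frac43$ if $d_k=2$, less than $2$ if $d_k=3$, and less than $\frac83$ always. This proves the first bound.

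Given $|\eta_1|,\dots,|\eta_n|$, the mean of $Y^2$ is $\sum x_k\eta_k^2=1+\sum v_k\kappa_ke_k$. Since $\eta_k^2$ has the $\mathrm{Beta}(\frac12,\frac{d_k-1}2)$ distribution, $\kappa_k\E e_k^3=\frac{4(d_k-2)}{d_k+4}$. Consequently
\[
\frac45\sum d_k\sigma_k^2w_k^2-\E[Y^2Z^2]=\sum\lambda(d_k,v_k)w_k^2+\frac{24}{25}L^2,
\]
where
\[
\lambda(D,v)=\frac{4D}5\Big(1-\frac{4v}{D+4}\Big)-1-\frac{4v(D-2)}{D+4}.
\]
We claim that $\lambda(d_k,v)\geq\frac2{75}(45-80v)\kappa_k^2$ for $0\leq v\leq1$. Both sides are affine in $v$. The right side is $\frac65\kappa_k^2$ at $v=0$ and $-\frac{14}{15}\kappa_k^2$ at $v=1$, so the claim follows from the table
\[
\begin{array}{c|cccc}
d_k&2&3&4&\geq5\\\hline
\kappa_k^2&1/2&4/5&1&\in(1,2)\\
\lambda(d_k,0)&3/5&7/5&11/5&\geq3\\
\lambda(d_k,1)&-7/15&-19/35&-2/5&\geq-1/9
\end{array}
\]
With $z_k=\kappa_kw_k$, so that $L=\sum v_kz_k$, it remains to show that
\begin{equation}\label{eq:elementary}
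\sum(45-80v_k)z_k^2+36L^2\geq0.
\end{equation}
This is clear unless some $v_k$, say $v_1$, exceeds $9/16$. Then put $b=80v_1-45>0$. For $k\geq2$ we have $45-80v_k\geq45-80(1-v_1)\geq b$. By the Cauchy--Schwarz inequality,
\[
v_1^2z_1^2=\Big(L-\sum_{k\geq2}v_kz_k\Big)^2\leq\Big(\frac b{36}+(1-v_1)^2\Big)\Big(\frac{36L^2}b+\sum_{k\geq2}z_k^2\Big).
\]
The first factor on the right is at most $v_1^2$, because $b\leq36(2v_1-1)$. Hence $bz_1^2\leq36L^2+b\sum_{k\geq2}z_k^2$, which gives \eqref{eq:elementary}.
\end{proof}

\begin{proposition}\label{prop:four}
For $p\geq4$ and any integers $d_1,\dots,d_n\geq2$, the function $(\E|Y|^p)^{2/p}$ is concave in $x\in\R_+^n$.
\end{proposition}

\begin{proof}
By continuity we may assume $p>4$. Let $F(x)=\E|Y|^p$. By Lemma \ref{lm:hyp} with $\beta=p/2$, we must show that $\nabla^2F$ is hyperbolic.

\emph{Case $4<p\leq6$.} Write $p=4+2t$ and assume, by homogeneity, that $\sum v_k=1$. The Stein--Weiss theorem \cite{SW} says that a linear map which is a contraction from $L_2(u_i\,\dd\mu)$ to $L_2(u_i'\,\dd\nu)$ for $i=0,1$ is also a contraction for the weights $u_0^{1-t}u_1^t$ and $(u_0')^{1-t}(u_1')^t$. We apply it to $w\mapsto Z(w)$. Lemma \ref{lm:endpoints}, followed by Lemma \ref{lm:Khinchin} for $Y_{kk}$, gives
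\begin{equation}\label{eq:interp}
\E\big[|Y|^{2t}Z(w)^2\big]\leq\sum d_kw_k^2\big(\tfrac23\big)^{1-t}\big(\tfrac45\big)^t\sigma_k^{2t}\leq\sum d_kw_k^2\,\E|Y_{kk}|^{2t}.
\end{equation}
Given $h\in\R^n$, put $w_k=h_k\sqrt{\Var\tau_k}$. On the subspace $\{h:\sum h_k/d_k=\frac45L(w)\}$ we have $\sum h_k\tau_k=Z(w)$. By \eqref{eq:tau}, $\frac2{d_k+1}\E\tau_k^2=d_k\Var\tau_k$. So on this subspace \eqref{eq:form} reads
\[
\scal{H[\,|\cdot|^{2t}]h}h=\E\big[|Y|^{2t}Z(w)^2\big]-\sum d_kw_k^2\,\E|Y_{kk}|^{2t},
\]
which is nonpositive by \eqref{eq:interp}. By \eqref{eq:deriv}, $\nabla^2F$ is a positive multiple of $H[\,|\cdot|^{2t}]$.

\emph{Case $p>6$.} Assume the result for $p-2$ and all choices of dimensions. We use the Bochner argument of Shenfeld and van Handel \cite{SvH}; see also \cite{Op,BH}. By \eqref{eq:deriv}, $G_k=\partial_kF$ is a positive multiple of $\E|Y_k|^{p-2}$. Thus $G_k^{1/(\beta-1)}$ is concave, that is,
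\[
\scal{\nabla^2G_k\,h}h\leq\frac{\beta-2}{\beta-1}\frac{\scal{\nabla G_k}h^2}{G_k}.
\]
Multiply by $x_k$ and sum over $k$. Let $H=\nabla^2F$ and $\Lambda=\mathrm{diag}((\beta-1)G_k/x_k)$. Euler's identity $\sum x_k\nabla^2G_k=(\beta-2)H$ gives $H\leq H\Lambda^{-1}H$. Hence $P=\Lambda^{-1/2}H\Lambda^{-1/2}$ satisfies $P\leq P^2$, and has no eigenvalue in $(0,1)$.

The entries of $P$ are positive by \eqref{eq:deriv}. Since $Hx=\Lambda x$, the positive vector $\Lambda^{1/2}x$ is an eigenvector of $P$ with eigenvalue $1$. By the Perron--Frobenius theorem all other eigenvalues are smaller than $1$, and therefore nonpositive. So $H$ is hyperbolic.
\end{proof}

\subsection{Exponents $p<4$}
We return to $d_1=\dots=d_n=d$. The next proof uses a variance inequality on a linear section, an approach familiar from the work on the (B) conjecture in \cite{CFM}.

\begin{lemma}\label{lm:slice}
Let $d\geq6$ and $m=m_d$. Then $H_{4-m}(x)$ is hyperbolic for all $x\in(0,\infty)^n$.
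\end{lemma}

\begin{proof}
Put $\alpha=(d-m)/2\geq2$. The inequality $m\leq d+5-\sqrt{8d+33}$ implies $(d-m)^2+10(d-m)\geq8d+8$, which rearranges to
\begin{equation}\label{eq:condition}
\frac{2m}{d+m+4}\leq\frac{\alpha-1}{\alpha+1}.
\end{equation}
For a rotationally invariant random vector $X$ in $\R^d$, the density at $0$ of its projection onto $\R^m$ is a constant multiple of $\E|X|^{-m}$, as one sees by conditioning on $|X|$. We apply \eqref{eq:form} in $\R^m$ with $W$ running through an approximate identity at $0$; the densities involved are continuous. It follows that $\scal{H_{4-m}h}h$ is a positive multiple of
\begin{equation}\label{eq:sliceform}
\E_\mu\Big(\sum h_ku_k\Big)^2-\frac1{\alpha+1}\sum h_k^2\,\E_\mu u_k^2 .
\end{equation}
Here $y_k=|z_k|^2$, $u_k=1-y_k$, and $\mu$ is the probability measure on the subspace
\[
\mathcal E=\Big\{z\in(\R^m)^n:\sum\sqrt{x_k}z_k=0\Big\}
\]
with density proportional to $e^{-V}=\prod(u_k)_+^{\alpha-1}$.

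For a probability density $e^{-V}$ with $\nabla^2V>0$ on a convex domain, the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL} states that $\Var g\leq\E\scal{(\nabla^2V)^{-1}\nabla g}{\nabla g}$. The integrand equals $\sup_\zeta\,(2\scal{\nabla g}\zeta-\scal{\nabla^2V\zeta}\zeta)$, so it can only increase if we compute it in $(\R^m)^n$ rather than in $\mathcal E$. There $\nabla^2V$ is block diagonal, and its $k$-th block has the eigenvector $z_k$ with eigenvalue $2(\alpha-1)(1+y_k)/u_k^2$. Since $\nabla u_k=-2z_k$,
\begin{equation}\label{eq:BL}
\Var_\mu\Big(\sum h_ku_k\Big)\leq\frac1{\alpha-1}\sum h_k^2\,\E_\mu\Big[u_k^2\frac{2y_k}{1+y_k}\Big].
\end{equation}

Under $\mu$, the density of $z_k$ is proportional to $u_k^{\alpha-1}\rho(\sqrt{x_k}z_k)$, where $\rho$ is the density of $\sum_{j\neq k}\sqrt{x_j}\eta_j$. This $\rho$ is radial and log-concave, hence radially nonincreasing. So after weighting $\mu$ by $u_k^2$, the law of $y_k$ is $\mathrm{Beta}(\frac m2,\alpha+2)$ tilted by a nonincreasing function, and its mean is at most $m/(d+4)$. As $2y/(1+y)$ is increasing and concave,
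\[
\E_\mu\Big[u_k^2\frac{2y_k}{1+y_k}\Big]\leq\frac{2m}{d+m+4}\E_\mu u_k^2.
\]
Together with \eqref{eq:condition} and \eqref{eq:BL}, this shows that \eqref{eq:sliceform} is nonpositive whenever $\sum h_k\E_\mu u_k=0$.
\end{proof}

\begin{lemma}\label{lm:raise}
Let $5-d<r\leq2$, and suppose that $H_r$ is hyperbolic on $(0,\infty)^{n+1}$. Then $H_p$ is hyperbolic on $(0,\infty)^n$ for every $p\in(r,4)$.
\end{lemma}

\begin{proof}
Put $s=(p-r)/2$. By scaling, for $y\in\R^d\setminus\{0\}$,
\[
\int_0^\infty\E|y+\sqrt z\,\xi_1|^{r-4}z^{s-1}\dd z=c|y|^{p-4}.
\]
The constant $c$ is finite because $r-4>1-d$ and $p<4$. Hence, for $x\in(0,\infty)^n$ and $h\in\R^n$,
\begin{equation}\label{eq:mixture}
c\scal{H_p(x)h}h=\int_0^\infty\scal{H_r(z,x)(0,h)}{(0,h)}z^{s-1}\dd z.
\end{equation}
If $r=2$, then \eqref{eq:Hx} shows that $H_2(z,x)$ maps $(z,x)$ to a multiple of $(1,\dots,1)$. By \eqref{eq:revCS}, the integrand is then nonpositive for all $z$ as soon as $\sum h_k=0$, and we are done.

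Let $r<2$ and $\beta=r/2<1$. By \eqref{eq:Hp} and Lemma \ref{lm:hyp}, $M=M_r(z,x)$ is convex. Fix $x$ and $h$, write primes for derivatives in $z$, and set
\[
v=\partial_hM,\qquad\omega=M^{\beta-2}z^{s-1},\qquad J(z)=\int_0^z\omega v.
\]
Since $M$ is monotone and sublinear, $M$ is comparable to $1+z$, the function $v$ is bounded, and $0\leq zM'\leq M$. In particular $\omega$ is integrable. We restrict $h$ to the subspace on which $J(\infty)=0$. Then $J=O(z^s)$ at $0$ and $J=O(z^{p/2-2})$ at infinity.

By \eqref{eq:Hp}, $c_r$ times the integrand in \eqref{eq:mixture} is
\[
I=\omega v^2-\frac{M\omega}{1-\beta}\,\partial_h^2M.
\]
Convexity gives $-\partial_h^2M\leq2\lambda v'+\lambda^2M''$ for every real $\lambda$. Choosing $\lambda=(1-\beta)J/(M\omega)$ and using $J'=\omega v$, we obtain
\begin{equation}\label{eq:I}
I\leq(2vJ)'-\frac{(J')^2}\omega+(1-\beta)\frac{M''}{M\omega}J^2.
\end{equation}
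Let $K=M^{\beta-1}z^{\max\{s-1,0\}}$. Differentiation gives
\[
-\Big(\frac{K'}\omega\Big)'-(1-\beta)\frac{M''}{M\omega}K=
\begin{cases}(1-\beta)(1-s)M'z^{-s},&s\leq1,\\(s-1)(M-zM')z^{-2},&s>1,\end{cases}
\]
which is nonnegative in both cases. Therefore, by Picone's identity,
\[
\Big(\frac{J^2K'}{K\omega}\Big)'=\frac{(J')^2}\omega-\frac1\omega\Big(J'-\frac{JK'}K\Big)^2+\frac{J^2}K\Big(\frac{K'}\omega\Big)'\leq\frac{(J')^2}\omega-(1-\beta)\frac{M''}{M\omega}J^2.
\]
Combined with \eqref{eq:I}, this gives
\[
I\leq\Big(2vJ-\frac{J^2K'}{K\omega}\Big)'.
\]
Since $K'/K=O(1/z)$, the expression in parentheses is $O(z^s)$ at $0$ and $O(z^{p/2-2})$ at infinity. It vanishes at both ends, so $\int_0^\infty I\leq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}
By Lemma \ref{lm:equiv}, it suffices to prove the concavity or convexity of $M_p$. The function $M_2$ is linear.

For $p\geq4$, rotational invariance shows that $N_p(a)$ is a constant multiple of the $L_p$ norm of the first coordinate of $\sum a_k\xi_k$. So Proposition \ref{prop:four} with all $d_k=d$ applies.

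Now let $d\geq6$ and $4-m_d\leq p<4$, $p\neq2$. Since $2\leq m_d\leq d-4$, the exponent $r=4-m_d$ satisfies $5-d<r\leq2$. By Lemmas \ref{lm:slice} and \ref{lm:raise}, $H_p$ is hyperbolic. By \eqref{eq:Hp} and Lemma \ref{lm:hyp}, $M_p/(p-2)$ is concave.\hfill$\square$

\section{Concluding remarks}

\subsection{Basic sequences}
For $p,q\geq1$, inequality \eqref{eq:pq} says that $(\xi_k)$ spans a lattice in $L_p$ whose $q$-concavity constant is $1$ (see \cite{LT} for this notion). It was shown in \cite{JT} that the Steinhaus sequence has this property for $q=p\geq2$. Theorem \ref{thm:main} gives the following.

\begin{corollary}
(i) For $4\leq p<\infty$, the $q$-concavity constant of the Steinhaus sequence in $L_p$ equals $1$ if and only if $q\geq2$.

(ii) Let $d$ and $p$ be as in Theorem \ref{thm:main}, and let $f_1,\dots,f_n\in L_q$. If $2\leq q\leq p$, then
\[
\E\Big\|\sum_{k=1}^n\xi_kf_k\Big\|_q^p\leq\E\Big|\sum_{k=1}^n\xi_k\|f_k\|_q\Big|^p.
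\]
If $0<p\leq q\leq2$, the reverse inequality is true.
\end{corollary}

\begin{proof}
Part (i) is the case $d=2$ of Theorem \ref{thm:main}. For (ii), Minkowski's integral inequality shows that the $p$-th root of the left side is at most $\|N_p(f_1,\dots,f_n)\|_q$ when $q\leq p$, and at least this when $p\leq q$. Now apply Theorem \ref{thm:main}.
\end{proof}

\subsection{Missing range}
The obstruction in Proposition \ref{prop:fail} comes from two equal weights accompanied by many small ones.

\begin{proof}[Proof of Proposition \ref{prop:fail}]
Suppose that $p>4-d$, $p\neq2$, and that $M_p/(p-2)$ is concave for arbitrarily large $n$. Then $H_p$ is hyperbolic. Apply \eqref{eq:revCS} with
\[
x=(1,1,\e,\dots,\e),\qquad h=\tfrac1{n-2}(0,0,1,\dots,1),
\]
and write $\mu_r=\E|\xi_1+\xi_2|^r$. By Fatou's lemma,
\[
\liminf_{\e\to0}\scal{H_ph}h\geq\frac{n-3}{n-2}\cdot\frac{\mu_{p-4}}{d^2}.
\]
The other two terms of \eqref{eq:revCS} converge, by \eqref{eq:Hx} and uniform integrability. Letting $n\to\infty$, we get
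\begin{equation}\label{eq:necessary}
(p+d-4)\mu_{p-4}\mu_p\leq(p+d-2)\mu_{p-2}^2.
\end{equation}
The variable $|\xi_1+\xi_2|^2/4$ has the $\mathrm{Beta}(\frac{d-1}2,\frac{d-1}2)$ distribution. So $\mu_r$ is finite exactly when $r>1-d$, and then $\mu_{r+2}/\mu_r=4(d-1+r)/(2d-2+r)$. Thus \eqref{eq:necessary} forces $y=p+d-5>0$, and it becomes $g(y+2)\leq g(y)$ for
\[
g(y)=\frac y{(y+1)(y+d-1)}.
\]
Since $1/g(y)=y+d+(d-1)/y$, this means $y(y+2)\geq d-1$, that is, $p\geq4-d+\sqrt d$.
\end{proof}

We do not know whether the conclusion of Theorem \ref{thm:main} holds for all $p\geq4-d+\sqrt d$. In the range $p>2$, the cases left open are $2+\sqrt2\leq p<4$ for $d=2$, then $1+\sqrt3\leq p<4$ for $d=3$, and $2<p<4$ for $d=4,5$. Where the exponent $2$ fails, Theorem \ref{thm:range} still provides $q=p$, but we have not determined the optimal $q$. Our arguments do not cover random signs ($d=1$).

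\begin{thebibliography}{99}

\bibitem{BC} Baernstein II, A., Culverhouse, R. C., Majorization of sequences, sharp vector Khinchin inequalities, and bisubharmonic functions. Studia Math. 152 (2002), 231--248.

\bibitem{BMNO} Bara\'nski, A., Murawski, D., Nayar, P., Oleszkiewicz, K., On the optimal $L_p$-$L_4$ Khintchine inequality. arXiv:2503.11869.

\bibitem{BH} Br\"and\'en, P., Huh, J., Lorentzian polynomials. Ann. of Math. 192 (2020), 821--891.

\bibitem{BL} Brascamp, H. J., Lieb, E. H., On extensions of the Brunn--Minkowski and Pr\'ekopa--Leindler theorems, including inequalities for log concave functions, and with an application to the diffusion equation. J. Funct. Anal. 22 (1976), 366--389.

\bibitem{CFM} Cordero-Erausquin, D., Fradelizi, M., Maurey, B., The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. J. Funct. Anal. 214 (2004), 410--427.

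\bibitem{Ha} Hanner, O., On the uniform convexity of $L^p$ and $l^p$. Ark. Mat. 3 (1956), 239--244.

\bibitem{HNT} Havrilla, A., Nayar, P., Tkocz, T., Khinchin-type inequalities via Hadamard's factorisation. arXiv:2102.09500.

\bibitem{JT} Jenkins, J., Tkocz, T., Complex Hanner's inequality for many functions. arXiv:2207.09122.

\bibitem{LT} Lindenstrauss, J., Tzafriri, L., Classical Banach spaces II. Function spaces. Springer, 1979.

\bibitem{Ma} Malliaris, A., Monotonicity of functionals associated to product measures via their Fourier transform and applications. arXiv:2504.06172.

\bibitem{ML} Marcus, M., Lopes, L., Inequalities for symmetric functions and Hermitian matrices. Canad. J. Math. 9 (1957), 305--312.

\bibitem{Op} Oppenheim, I., Local spectral expansion approach to high dimensional expanders, Part I: Descent of spectral gaps. Discrete Comput. Geom. 59 (2018), 293--330.

\bibitem{Sch} Schechtman, G., Two remarks on $1$-unconditional basic sequences in $L_p$, $3\leq p<\infty$. Geometric aspects of functional analysis (Israel, 1992--1994), 251--254, Birkh\"auser, 1995.

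\bibitem{SvH} Shenfeld, Y., van Handel, R., Mixed volumes and the Bochner method. Proc. Amer. Math. Soc. 147 (2019), 5385--5402.

\bibitem{SW} Stein, E. M., Weiss, G., Interpolation of operators with change of measures. Trans. Amer. Math. Soc. 87 (1958), 159--172.

\bibitem{TT} Tang, C., Tkocz, T., Szarek and Ball made simple. arXiv:2610.28384.

\end{thebibliography}

\end{document}
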